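# Basis Pursuit Fits White Noise Stably on Every Tight Frame, But Only up to a Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Ju, Lin and Liu bounded the model error of overfitting Basis Pursuit (BP) through two quantities: the incoherence of the design, and the $\ell_1$-cost of fitting the noise alone. With $n$ samples and $p$ features, their bound is of order $(n/\ln p)^{1/4}$ times the noise level. Later improvements rely on random features or on restricted-isometry-type conditions. In this paper we study what the two quantities imply by themselves.

For an arbitrary design, we show that the mean squared norm of the BP fit of standard Gaussian noise is at most $40\ln(2p)$ times that of its dual solution. Hence BP amplifies the power of white noise by at most $O(\ln p)$ on every tight frame. We construct unit-norm tight frames that attain this order, so the worst-case amplification is $\Theta(\min\{\ln p,n\})$ for $p\ge n^2$. For $s$-sparse signals, the same method replaces $(n/\ln p)^{1/4}$ by $\sqrt s$ whenever the incoherence and the worst-case fitting cost have their Gaussian orders. Finally, when $s$ is of order $\sqrt{n/\ln p}$, we show that weakly correlated Gaussian features attain both the bound of Ju, Lin and Liu and their descent floor, up to constants.

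## 1 Introduction

Overparameterized models can fit noisy data exactly and still predict well. Linear regression has become the standard setting for studying this phenomenon [1, 2]. When the true model is sparse, the natural overfitting solution is the one with the smallest $\ell_1$-norm, known as Basis Pursuit (BP) [3]. BP has no closed form, and it is not obvious which properties of the design keep its $\ell_2$-error small.

Ju, Lin and Liu [4] proposed an answer: the error is small if the columns are incoherent and the noise alone can be fitted with small $\ell_1$-norm. Building on [5], they proved a deterministic inequality to this effect. For i.i.d. Gaussian features and noise level $\sigma$, it gives a model error of $O(\sigma(n/\ln p)^{1/4})$. This bound decreases to a "descent floor" of $O(\sigma\sqrt s)$ when $\ln p$ reaches order $n/s^2$.

The i.i.d. Gaussian case is now well understood. Wang, Donhauser and Yang [6] showed that the squared error is asymptotic to $\sigma^2/\ln(p/n)$ over a wide range, and Kur and Pathak [7] refined this estimate. For other designs, the standard approach combines a bound on the cost of fitting noise, called the quotient property, with a restricted isometry or robust null space property [8, 9, 10]. It works well when that second property holds for supports of size nearly $n$. Incoherence supplies it only up to size of order $\sqrt n$, and the resulting error bound is again of order $\sigma n^{1/4}$. For a general tight frame, the approach does not apply.

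Two further results are related to ours. For estimators that are tuned to the noise level, random noise is known to allow much better incoherence-based guarantees than adversarial noise [11]. Those estimators do not overfit. On the negative side, Barzilai and Shamir [12] showed that BP can have excess risk $\Omega(\sigma^2\ln n)$, using exponentially many Rademacher features and a specially chosen noise distribution. These works leave open how much BP can amplify Gaussian noise on a general design.

The main contribution of this paper is an upper bound that holds for every design, together with constructions that match it. Our results can be summarized as follows.

First, when BP fits pure white noise on any tight frame, its mean squared error is $O(\sigma^2\ln p)$. This order is attained. Thus the logarithmic descent of Gaussian designs becomes a logarithmic ascent on the worst tight frames, and nothing worse can happen.

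Second, the bound extends to sparse signals on incoherent designs. For two maximally incoherent orthonormal bases, it improves the squared error from $O(\sigma^2\sqrt n)$ to $O(\sigma^2\ln n)$.

Third, at the largest sparsity considered in [4], the bounds of [4] cannot be improved without further assumptions on the design. They are attained by Gaussian features whose pairwise correlations are only $O(\sqrt{\ln p/n})$.

The proof also identifies a source of stability that is unrelated to restricted isometry. If BP used a few large coefficients, many noise vectors would share them. Those coefficients would cancel in the difference of two such vectors, forcing the fitting cost to bend sharply between nearby points. We show that the total amount of bending, over all scales, is controlled by the norm of the dual solution.

## 2 Problem setting

Let $X=[X_1\ \cdots\ X_p]\in\mathbb R^{n\times p}$ have rank $n<p$. With the scaling of [4], the training data are
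$$Y=X\beta+\epsilon,\qquad \epsilon=\frac{\sigma}{\sqrt n}\,g,\qquad g\sim N(0,I_n),$$
so that $\mathbb E\|\epsilon\|_2^2=\sigma^2$. The vector $\beta$ is supported on its first $s$ elements. For $w\in\mathbb R^p$, we write $w[j]$ for its $j$-th element, $w_0$ for its first $s$ elements, and $w_1$ for the rest. BP returns
$$\hat\beta\in\arg\min\{\|b\|_1: Xb=Y\}.$$
Ties may be broken by any measurable rule. Let $w^{\rm BP}=\hat\beta-\beta$. We call $\|w^{\rm BP}\|_2$ the model error. Its square is the excess test error when the test features are isotropic.

Unless stated otherwise, $X$ and $\beta$ are fixed and only the noise is random. The letters $c,C$ denote positive absolute constants.

For a design with unit columns, the incoherence is $M=\max_{i\ne j}|X_i^TX_j|$. A *tight frame* is a design with unit columns and $XX^T=(p/n)I$. Repeated columns are allowed. We write $\|X\|$ for the operator norm.

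By linear programming duality, the cost of fitting a vector $y$ is
$$F(y):=\min\{\|w\|_1:Xw=y\}=\max_{\lambda\in\mathcal P}\lambda^Ty,\qquad \mathcal P:=\{\lambda:\|X^T\lambda\|_\infty\le1\}.$$
The function $F$ is a norm. For almost every $y$ the maximizer $\lambda(y)$ is unique and equals $\nabla F(y)$. Define
$$R:=\max_{\|y\|_2=1}F(y)=\max_{\lambda\in\mathcal P}\|\lambda\|_2,\qquad Q^2:=\mathbb E\|\lambda(g)\|_2^2 .$$
Thus $R$ is the worst-case fitting cost, which is the constant in the quotient property, and $Q\le R$. The following facts are proved in Appendix A.

**Lemma 1.** *We have $\mathbb EF(g)^2\le nQ^2$ and $\mathbb EF(g)^4\le5n^2Q^4$. If $XX^T\succeq\frac{p}{\kappa n}I$, then $R^2\le\kappa n$.*

For comparison, when $sM\le1/4$, Corollary 7 of [4] gives
$$\|w^{\rm BP}\|_2\le C\big(\|\epsilon\|_2+\sqrt M\,\|w^I\|_1\big),\tag{1}$$
with an absolute constant if $sM$ stays bounded away from $1/4$. Here $w^I$ is the minimum $\ell_1$-norm fit of $\epsilon$ by the last $p-s$ columns. For i.i.d. Gaussian features, Propositions 8 and 9 of [4] give
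$$M=O\Big(\sqrt{\ln p/n}\Big),\qquad \|w^I\|_1=O\Big(\sqrt{n/\ln p}\Big)\|\epsilon\|_2.\tag{2}$$
Together, (1) and (2) produce the factor $(n/\ln p)^{1/4}$.

## 3 Main results

Our main upper bound makes no assumption on the design. In particular, the columns need not be normalized.

**Theorem 2 (fitting noise on an arbitrary design).** *If $\beta=0$, then*
$$\mathbb E\|w^{\rm BP}\|_2^2\le40\,\sigma^2\,\frac{Q^2\ln(2p)}{n}.$$

Under an incoherence condition, the bound extends to sparse signals of any strength.

**Theorem 3 (sparse signals).** *Let $X$ have unit columns.*

*(a) If $sM\le1/4$, then*
$$\mathbb E\|w^{\rm BP}\|_2^2\le C\sigma^2\left(\frac{(Q^2+s)\ln(2p)}{n}+sM^2Q^2\right).$$

*(b) If $sM\|X\|^2\le1/320$, then*
$$\mathbb E\|w^{\rm BP}\|_2^2\le C\sigma^2\left(1+\|X\|^2\,\frac{Q^2\ln(2p)}{n}\right).$$

**Corollary 4 (tight frames).** *For every tight frame,*
$$\frac{\mathbb E\|w^{\rm BP}\|_2^2}{\sigma^2}\le\begin{cases}\min\{40\ln(2p),\,n\}&\text{if }\beta=0,\\ C\big(\ln(2p)+snM^2\big)&\text{if }sM\le1/4,\\ C\,(p/n)\ln(2p)&\text{if }sM\le n/(320p).\end{cases}$$

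The proofs are in Appendix C. We now discuss the consequences of these bounds and show how far they can be improved.

**(i) On the worst tight frames, the error grows logarithmically with the number of features.** The logarithm in Theorem 2 cannot be removed, even for pure noise and a perfectly conditioned design.

**Theorem 5 (lower bound for tight frames).** *There is an absolute constant $N_0$ with the following property. For all integers $n,N\ge N_0$ and $p=Nn$, there is an $n\times p$ tight frame such that, for $\beta=0$ and with probability at least $0.9$, every BP solution satisfies*
$$\|w^{\rm BP}\|_2^2\ge c\,\sigma^2\min\{\ln(p/n),\,n\}.$$

The proof is in Appendix D. For large $n$ and every multiple $p\ge n^2$ of $n$, Corollary 4 and Theorem 5 determine the worst case for pure noise:
$$\sup_{X\text{ tight frame}}\mathbb E\|w^{\rm BP}\|_2^2=\Theta\big(\sigma^2\min\{\ln p,\,n\}\big).$$
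In contrast, the min $\ell_2$-norm fit of the noise has mean squared norm $\sigma^2n/p$ on every tight frame. The example of [12] has i.i.d. samples, which ours does not. On the other hand, Theorem 5 uses Gaussian noise, reaches order $\sigma^2\ln n$ with $p=n^2$, and reaches order $\sigma^2n$ with exponentially many features.

**(ii) White noise removes the polynomial loss on designs without restricted isometry.** Consider the identity matrix together with a normalized Walsh–Hadamard matrix, with $n$ a power of $4$. This is the real analogue of spikes and sines [13]. Some $2\sqrt n$ columns are linearly dependent, so restricted isometry fails at that order. The bounds in [10, Theorem 1.4 and Proposition 4.1] give squared error $O(\sigma^2\sqrt n)$. Corollary 4 gives $O(\sigma^2\ln n)$ for every signal with $s\le\sqrt n/640$. For tight frames of any redundancy with $M=O(1/\sqrt n)$ and $sM\le 1/4$, it gives $O(\sigma^2(s+\ln p))$.

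Theorem 2 also applies to random features without higher-moment assumptions. Let the rows of $\sqrt nX$ be i.i.d. copies of a vector $x$ with $\mathbb Exx^T=I$ and $\|x\|_2^2\ge p/2$. The off-diagonal part of $nXX^T$ has expected squared Frobenius norm at most $n^2p$. Hence $XX^T\succeq\frac p{4n}I$ with probability at least $1-16n^2/p$. On this event, the mean excess test error from fitting pure noise is at most $160\sigma^2\ln(2p)$.

**(iii) The order $\sigma\sqrt s$ holds throughout the range of [4], and it is attained at the floor.** Suppose that $\ln p\le n$, $sM\le1/4$, and that $M$ and $R$ have their Gaussian orders:
$$M=O\Big(\sqrt{\ln p/n}\Big),\qquad R=O\Big(\sqrt{n/\ln p}\Big).\tag{3}$$
Theorem 3(a) then gives
$$\mathbb E\|w^{\rm BP}\|_2^2=O\big(\sigma^2(1+s)\big).\tag{4}$$
The bound of [4] reaches this level only when $\ln p$ is of order $n/s^2$. The next result shows that both bounds are sharp at that point.

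**Theorem 6 (lower bound for weakly correlated Gaussian features).** *There is an absolute constant $c_0>0$ with the following property. Let $n\to\infty$ with $p\ge n^4$, $\ln p=o(n)$ and $1\le s\le c_0\sqrt{n/\ln p}$. There is a centered Gaussian feature distribution with all pairwise correlations in $[0,1/(5s)]$ such that, with probability tending to one, the column-normalized design of $n$ i.i.d. samples satisfies:*

*(a) $sM\le 0.21$ and $R\le\sqrt{n/\ln p}$. The bound on $R$ also holds after the first $s$ columns are deleted.*

*(b) If $\beta[i]\ge\sigma\sqrt n$ for all $i\le s$, then every BP solution has*
$$\|w^{\rm BP}\|_2\ge\frac1{30}\sqrt{\frac{n}{s\ln p}}\;\|\epsilon\|_2 .$$

The proof is in Appendix E. The lower bound matches Theorem 3(a) for every $s$ in this range.

For $s=\lfloor c_0\sqrt{n/\ln p}\rfloor$, the design satisfies (2) and (3), and the model error has order
$$\sigma(n/\ln p)^{1/4}\asymp\sigma\sqrt s.$$
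These are the orders in Theorem 2 and Corollary 3 of [4]. Each correlation in this example is only of the size of the largest sample correlation among independent features. Note that Theorem 6 concerns the model error, which differs from the test error under the correlated distribution.

**(iv) The improvement needs both white noise and control of the dual solution.** Bound (4) fails for adversarial noise. It also fails if (3) is weakened to a bound on the fitting cost of the realized noise.

**Proposition 7.** *Let $n\to\infty$ with $p\ge n^4$ and $\ln p=o(n)$. Let $\beta=0$ and $k=\lceil\sqrt{n/\ln p}\rceil$. Each of the following holds for some design with unit columns and $M=O(1/k)$.*

*(a) $R=O(k)$, and some nonzero vector $\epsilon$ gives $\|w^{\rm BP}\|_2\ge c\sqrt k\,\|\epsilon\|_2$.*

*(b) Under white noise, with probability at least $1/2$, both $F(\epsilon)\le Ck\|\epsilon\|_2$ and $\|w^{\rm BP}\|_2\ge c\sqrt k\,\|\epsilon\|_2$.*

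The proof is in Appendix F.

## 4 Main ideas of the proof

BP is positively homogeneous, so we may take the noise to be $g$ and multiply squared errors by $\sigma^2/n$ at the end. To treat both upper bounds together, let $w(\cdot)$ be any measurable map with $Xw(y)=y$. Define its *excess cost*
$$\eta(y):=\|w(y)\|_1-F(y)\ge0.$$
For pure noise, BP has $\eta=0$. With a sparse signal, its error has $\eta\le2\|w_0\|_1$.

The first step measures how much $F$ bends at each scale. For $\tau\ge0$, consider the Moreau envelope [14] of $F$ and its second difference in $\tau$:
$$F_\tau(y):=\max_{\lambda\in\mathcal P}\Big\{\lambda^Ty-\frac\tau2\|\lambda\|_2^2\Big\},\qquad \Delta_\tau:=F-2F_\tau+F_{2\tau}.$$

**Proposition 8.** *The function $\Delta_\tau$ is even and nonnegative. For all $y,z\in\mathbb R^n$ and $\tau>0$,*
$$\frac{F(y)+F(z)}2-F\Big(\frac{y+z}2\Big)\le\frac{\Delta_\tau(y)+\Delta_\tau(z)}2+\frac{\|y-z\|_2^2}{4\tau}.\tag{5}$$
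*Whenever $\lambda(y)$ is unique,*
$$\int_0^\infty\Delta_\tau(y)\,\frac{d\tau}{\tau^2}=\ln2\cdot\|\lambda(y)\|_2^2.\tag{6}$$

Identity (6) says that all scales share a single budget. This is why the final bound contains only one logarithm.

The second step shows that large coefficients force $F$ to bend. For $\theta>0$, define the *pattern* $u_\theta(y)\in\{-1,0,1\}^p$. Its $j$-th element is the sign of $w(y)[j]$ if $|w(y)[j]|>\theta$, and zero otherwise. Let $\gamma$ denote the law of $g$.

**Proposition 9.** *Let $u$ have $m$ nonzero elements, and suppose that $A=\{y:u_\theta(y)=u\}$ has $\gamma(A)>0$. For every $\tau>0$,*
$$m\theta\le\mathbb E\big[\Delta_\tau(g)+\eta(g)\,\big|\,g\in A\big]+\frac2\tau\ln\frac1{\gamma(A)}.$$

To prove this, we pair each $y\in A$ with some $y'\in A$ that is close to $-y$. Talagrand's transportation inequality [15] provides such a pairing. The shared large coefficients cancel in $w(y)-w(y')$, so the midpoint of $y$ and $-y'$ is unusually cheap to fit.

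There are at most $(2p)^m$ patterns with $m$ nonzero elements. Hence $\ln(1/\gamma(A))=O(m\ln p)$ for all patterns except a negligible set. We choose $\tau$ of order $\ln p/\theta$, integrate over $\theta$, and apply (6). This gives the following bound, in which $w^*_1\ge\dots\ge w^*_p$ are the sorted absolute values of the elements of $w(g)$.

**Proposition 10.** *Suppose that $\|w(y)\|_1\le aF(y)$ for all $y$. For every $1\le k\le p$,*
$$\mathbb E\Big[k(w_k^*)^2+\sum_{j>k}(w_j^*)^2\Big]\le\big(34\ln(2p)+3a^2\big)Q^2+4\,\mathbb E\big[\eta(g)\,w_k^*\big].$$

These three propositions are proved in Appendix B. Theorem 2 is the case $k=a=1$, $\eta=0$. In Theorem 3, incoherence is needed only to control the excess cost and the largest few coefficients.

The frame in Theorem 5 is built so that counting patterns loses nothing. In dimension $O(d)$, it contains $2^d$ candidate columns. The noise makes one of them, up to sign, slightly more economical than every alternative. BP then gives that column a weight of order $d$, although the noise has norm of order $\sqrt d$.

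Theorem 6 uses a different mechanism. Every spurious feature carries a small multiple of the sum of the true features. By fitting the noise with positive coefficients, BP can therefore shrink the true coefficients and save $\ell_1$-norm.

## 5 Conclusions and future work

We bounded the error of overfitting BP under white noise by the norm of its dual solution, for an arbitrary design. On tight frames with $p\ge n^2$, the worst-case amplification of noise power has order $\min\{\ln p,n\}$. Under (3), the model error is $O(\sigma\sqrt s)$ for $s\ge1$. At the largest sparsity considered in [4], their bound is attained up to constants.

Several questions remain. First, our upper and lower bounds for tight frames differ when $p/n$ is bounded, and we do not know whether a logarithm is needed there. Second, the frames in Theorem 5 are highly coherent, so incoherent frames may behave better. Third, we have shown that (4) is sharp only for $s$ of order $\sqrt{n/\ln p}$. Finally, our upper bounds show stability rather than vanishing error, and they do not improve on [6, 7] for i.i.d. Gaussian features.

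## Appendix A. Proof of Lemma 1 (moments of the fitting cost)

We have $F(g)\le\|\lambda(g)\|_2\|g\|_2$. The vector $\lambda(g)$ depends only on the direction of $g$, so it is independent of $\|g\|_2$. Hence $\mathbb EF(g)^2\le nQ^2$.

If $\lambda_*\in\mathcal P$ has norm $R$, then $F(g)\ge|\lambda_*^Tg|$. Thus $R^2\le\mathbb EF(g)^2$. By the Gaussian Poincaré inequality,
$$\operatorname{Var}(F(g)^2)\le4R^2\,\mathbb EF(g)^2\le4\big(\mathbb EF(g)^2\big)^2.$$
Therefore $\mathbb EF(g)^4\le5n^2Q^4$.

Finally, under the assumption on $XX^T$, every $\lambda\in\mathcal P$ satisfies $\frac p{\kappa n}\|\lambda\|_2^2\le\|X^T\lambda\|_2^2\le p$. ∎

## Appendix B. Proofs of the propositions in Section 4

### B.1 Proof of Proposition 8 (bending at each scale)

The function $F_\tau(y)$ is a maximum of linear functions of $(y,\tau)$, so it is convex in each variable. It is even in $y$ because $\mathcal P=-\mathcal P$. Since $F_0=F$, convexity in $\tau$ gives $\Delta_\tau\ge0$.

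Fix $y,z$, and write $J(f)=\frac12(f(y)+f(z))-f(\frac{y+z}2)$. This functional is linear in $f$ and nonnegative on convex functions. Completing the square gives
$$F_\tau(x)=\frac{\|x\|_2^2-\operatorname{dist}(x,\tau\mathcal P)^2}{2\tau}.$$
The squared distance to a convex set is convex, so $J(F_\tau)\le\|y-z\|_2^2/(8\tau)$. Hence
$$J(F)=J(\Delta_\tau)+2J(F_\tau)-J(F_{2\tau})\le\frac{\Delta_\tau(y)+\Delta_\tau(z)}2+\frac{\|y-z\|_2^2}{4\tau}.$$
This is (5).

For (6), put $\phi(\tau)=(F(y)-F_\tau(y))/\tau$. Since $0\le F_\tau\le F$, we have $\phi(\tau)\to0$ as $\tau\to\infty$. If $\lambda_\tau$ attains $F_\tau(y)$, then
$$\tfrac12\|\lambda_\tau\|_2^2\le\phi(\tau)\le\tfrac12\|\lambda(y)\|_2^2.$$
As $\tau\to0$, every limit point of $\lambda_\tau$ maximizes $\lambda^Ty$ over $\mathcal P$, and so equals $\lambda(y)$. Thus $\phi(\tau)\to\frac12\|\lambda(y)\|_2^2$.

Since $\Delta_\tau(y)=2\tau(\phi(\tau)-\phi(2\tau))$, for $0<t<T$ we have
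$$\int_t^T\Delta_\tau(y)\frac{d\tau}{\tau^2}=2\int_t^{2t}\phi(\tau)\frac{d\tau}\tau-2\int_T^{2T}\phi(\tau)\frac{d\tau}\tau.$$
Letting $t\to0$ and $T\to\infty$ proves (6). ∎

### B.2 Proof of Proposition 9 (cancellation of shared coefficients)

Let $y,y'\in A$. On the support of $u$, the vectors $w(y)$ and $w(y')$ have the same signs and have absolute values above $\theta$. Hence
$$\|w(y)-w(y')\|_1\le\|w(y)\|_1+\|w(y')\|_1-2m\theta.$$
The vector $(w(y)-w(y'))/2$ fits $(y-y')/2$. Therefore
$$m\theta\le\frac{F(y)+F(y')}2-F\Big(\frac{y-y'}2\Big)+\frac{\eta(y)+\eta(y')}2.$$
Apply (5) with $z=-y'$. Since $F$ and $\Delta_\tau$ are even,
$$m\theta\le\frac{(\Delta_\tau+\eta)(y)+(\Delta_\tau+\eta)(y')}2+\frac{\|y+y'\|_2^2}{4\tau}.\tag{7}$$

Talagrand's inequality [15] states that $W_2(\nu,\gamma)^2\le2\,\mathrm{KL}(\nu\|\gamma)$ for every probability measure $\nu$ on $\mathbb R^n$. Here $W_2$ is the quadratic Wasserstein distance.

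The measure $\gamma(\cdot\mid A)$ and its reflection through the origin both have relative entropy $\ln(1/\gamma(A))$. By the triangle inequality for $W_2$, there is a pair $(y,y')$, each with law $\gamma(\cdot\mid A)$, such that
$$\mathbb E\|y+y'\|_2^2\le8\ln(1/\gamma(A)).$$
Taking expectations in (7) completes the proof. ∎

### B.3 Proof of Proposition 10 (integration over scales)

Let $K_\theta$ be the number of nonzero elements of $u_\theta(g)$. We have $K_\theta\ge k$ exactly when $\theta<w_k^*$. Thus
$$k(w_k^*)^2+\sum_{j>k}(w_j^*)^2=\int_0^\infty2\theta K_\theta\mathbf 1\{K_\theta\ge k\}\,d\theta.\tag{8}$$
Put $L=3\ln(2p)$. At level $\theta$, call a pattern with $m\ge1$ nonzero elements *frequent* if its probability is at least $e^{-mL}$, and *rare* otherwise. We bound the two contributions to the expectation of (8) separately.

**Step 1: frequent patterns.** Apply Proposition 9 with $\tau=4L/\theta$. Its last term is at most $m\theta/2$, so
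$$m\theta\le2\,\mathbb E[\Delta_{4L/\theta}(g)+\eta(g)\mid g\in A].$$
Multiply by $\gamma(A)$ and sum over the frequent patterns with $m\ge k$. The sets $A$ are disjoint, and $\Delta_\tau,\eta\ge0$. Hence
$$\theta\,\mathbb E\big[K_\theta\mathbf 1\{K_\theta\ge k,\ u_\theta(g)\text{ frequent}\}\big]\le2\,\mathbb E\Delta_{4L/\theta}(g)+2\,\mathbb E\big[\eta(g)\mathbf 1\{\theta<w_k^*\}\big].$$
By (6) and a change of variable, $\int_0^\infty\mathbb E\Delta_{4L/\theta}(g)\,d\theta=4L\ln2\cdot Q^2$. The frequent patterns therefore contribute at most
$$16L\ln2\cdot Q^2+4\,\mathbb E[\eta w_k^*]\le34\ln(2p)\,Q^2+4\,\mathbb E[\eta w_k^*].$$

**Step 2: rare patterns.** There are at most $(2p)^m/m!$ patterns with $m$ nonzero elements. For every $\theta$,
$$\mathbb E\big[K_\theta\mathbf 1\{u_\theta(g)\text{ rare}\}\big]\le\sum_{m\ge1}\frac{m\,(2p)^{-2m}}{m!}\le\frac1{3p^2}.$$
We use this bound for $\theta\le\theta_0$. For larger $\theta$, we use
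$$\int_{\theta_0}^\infty2\theta K_\theta\,d\theta\le\sum_j(w_j^*)^2\mathbf 1\{w_j^*>\theta_0\}\le\frac{\|w(g)\|_1^4}{\theta_0^2}.$$
By Lemma 1, the rare patterns contribute at most
$$\inf_{\theta_0>0}\left(\frac{\theta_0^2}{3p^2}+\frac{5a^4n^2Q^4}{\theta_0^2}\right)=2\sqrt{\frac53}\;\frac np\,a^2Q^2\le3a^2Q^2.$$
Adding the two contributions proves the proposition. ∎

## Appendix C. Proofs of Theorems 2 and 3 and Corollary 4 (upper bounds)

As in Section 4, we take the noise to be $g$. We write $w=w(g)$ for the BP error and $F=F(g)$.

**Theorem 2.** Here $\eta=0$ and $a=1$. Proposition 10 with $k=1$ gives
$$\mathbb E\|w\|_2^2\le(34\ln(2p)+3)Q^2\le40\ln(2p)\,Q^2.$$

**Theorem 3.** Since $\|X\|\ge1$, both parts have $sM\le1/4$.

*Step 1: deterministic estimates.* These follow the incoherence arguments of [4, 5]. Optimality of BP gives
$$\|\beta\|_1-\|w_0\|_1+\|w_1\|_1\le\|\beta+w\|_1\le\|\beta\|_1+F.$$
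Thus
$$\eta=\|w\|_1-F\le2\|w_0\|_1.\tag{9}$$
From $X^TXw=X^Tg$, we obtain
$$|w[j]|\le|X_j^Tg|+M\|w\|_1\quad\text{for all }j.\tag{10}$$
The vector $v=\sum_{j\le s}\operatorname{sign}(X_j^Tg)X_j$ satisfies $\|X^Tv\|_\infty\le1+sM\le5/4$. By duality, $\sum_{j\le s}|X_j^Tg|=v^Tg\le5F/4$. Summing (10) over $j\le s$ and using (9) gives
$$\|w\|_1\le F+\tfrac52F+\tfrac12\|w\|_1.$$
Hence $\|w\|_1\le7F$, and Proposition 10 applies with $a=7$.

*Step 2: part (a).* By (9) and (10),
$$\eta\le2s\|w\|_\infty,\qquad \|w\|_\infty\le\|X^Tg\|_\infty+7MF.$$
Proposition 10 with $k=1$ gives
$$\mathbb E\|w\|_2^2\le CQ^2\ln(2p)+16s\,\mathbb E\|X^Tg\|_\infty^2+784\,sM^2\,\mathbb EF^2.$$
Each $X_j^Tg$ is standard Gaussian, so $\mathbb E\|X^Tg\|_\infty^2\le C\ln(2p)$. Lemma 1 gives $\mathbb EF^2\le nQ^2$. Multiplying by $\sigma^2/n$ proves (a).

*Step 3: part (b).* Let $k=\lceil1/(2M)\rceil$. By Gershgorin's theorem, the Gram matrix of any $k$ or fewer columns has smallest eigenvalue at least $1/2$. Since $p>n$, this also shows that $k\le n$.

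Write $w=h+t$, where $h$ keeps the $k$ elements of largest absolute value. Then $\|h\|_2^2\le2\|Xh\|_2^2=2\|g-Xt\|_2^2$, so
$$\|w\|_2^2\le4\|g\|_2^2+5\|X\|^2\|t\|_2^2.\tag{11}$$
We have $4\eta w_k^*\le k(w_k^*)^2+4\eta^2/k$. Also, (9) gives $\eta^2\le4s\|w\|_2^2$. Proposition 10 therefore yields
$$\mathbb E\|t\|_2^2\le CQ^2\ln(2p)+32\,sM\,\mathbb E\|w\|_2^2.$$
Substitute this into (11). The coefficient of $\mathbb E\|w\|_2^2$ on the right is $160\,sM\|X\|^2\le1/2$. This expectation is finite because $\|w\|_1\le7F$. Hence
$$\mathbb E\|w\|_2^2\le8n+C\|X\|^2Q^2\ln(2p),$$
which proves (b).

**Corollary 4.** A tight frame has $Q^2\le n$ and $\|X\|^2=p/n$. The condition $sM\le1/4$ implies $s\le n$. For $\beta=0$ we also have $\mathbb E\|w\|_2^2\le\mathbb EF^2\le n^2$. The three bounds now follow from Theorems 2 and 3. ∎

## Appendix D. Proof of Theorem 5 (lower bound for tight frames)

We again take standard Gaussian noise. In Steps 1–3, we construct columns in $\mathbb R^{2d}$ together with a fit of the noise and a dual vector. In Step 4, we turn the columns into a tight frame. In Step 5, we show that every BP solution has a large coefficient. In Step 6, we take direct sums.

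**Step 1: the columns.** Let $d$ be a large multiple of $8$, and put
$$\Lambda=d^{1/4},\qquad\delta=d^{-2},\qquad D=\frac d4+\frac{\delta(d-1)}{2\Lambda}.$$
Let $S_k$ be the set of vectors in $\{-1,0,1\}^d$ with exactly $k$ nonzero elements. We use four families of columns in $\mathbb R^d\times\mathbb R^d$:
$$\begin{aligned}
f_1(v)&=(v/4,\ 0),&&v\in S_4,\\
f_2(v)&=(0,\ 16\Lambda v/d),&&v\in S_{d/8},\\
f_3(v)&=(4/d)\,(v,\ \Lambda v),&&v\in S_d,\\
f_4(v)&=D^{-1}(v,\ (\Lambda-\delta)v),&&v\in S_d.
\end{aligned}$$
Each family is closed under negation. There are at most $4\cdot3^d$ columns. Those in the first family have norm $1/2$, and the others have norm $O(d^{-1/4})$.

We need the following fact.

(∗) *If $\|z\|_\infty\le\|z\|_1/k$, then $z$ is a nonnegative combination of vectors in $S_k$ whose nonzero elements have the same signs as the corresponding elements of $z$.*

It holds because the vertices of $\{u\in[0,1]^{\operatorname{supp}z}:\sum_iu_i=k\}$ are $0/1$ vectors.

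**Step 2: a fit of the noise.** Write the noise as $(x,y)$. In this appendix, subscripts on $d$-dimensional vectors denote their elements.

Let $T$ be the $(d/2)$-th largest of the $|x_i|$, and let $I=\{i:|x_i|\ge T\}$. Almost surely $|I|=d/2$. Let $r$ be obtained by clipping each element of $x$ to $[-T,T]$. With probability tending to one as $d\to\infty$,
$$\tfrac12\le T\le1,\quad\|x-r\|_\infty\le\tfrac14\|x-r\|_1,\quad\|y\|_\infty\le\tfrac\Lambda8,\quad\min_i|\Lambda r_i-y_i|>\delta.\tag{12}$$
Indeed, $T$ converges in probability to the median of $|N(0,1)|$, which is about $0.674$. The norm $\|x-r\|_1$ has order $d$, while $\|x\|_\infty$ and $\|y\|_\infty$ are $O(\sqrt{\ln d})$. The last condition fails with probability at most $d\delta$, because $y$ is independent of $r$.

Assume (12), and let $\zeta=\operatorname{sign}(\Lambda r-y)\in S_d$. Then $\zeta_ir_i\ge-1/8$ for all $i$. In particular, $\zeta_i=\operatorname{sign}(x_i)$ for $i\in I$. Put
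$$r'=r-\zeta/8,\qquad z=y-\Lambda r+\delta\zeta/8.$$
Direct substitution gives
$$(x,y)=(x-r,\,0)+(0,\,z)+(r',\,\Lambda r')+\frac D8f_4(\zeta).\tag{13}$$
We expand the first three terms as follows.

- The vector $x-r$ is supported in $I$, and its nonzero elements have the signs of $\zeta$. By (12) and (∗), the first term is a nonnegative combination of columns $f_1(v)$ with $v$ supported in $I$ and equal to $\zeta$ on its support.

- By (12), $\operatorname{sign}(z)=-\zeta$ and $\|z\|_\infty\le9\Lambda/8$. For $i\in I$, we have $|z_i|\ge3\Lambda/8-\delta/8\ge\Lambda/3$. Thus $\|z\|_1/(d/8)\ge4\Lambda/3\ge\|z\|_\infty$. By (∗), the second term is a nonnegative combination of columns $f_2(v)$ with $v$ equal to $-\zeta$ on its support.

- For all $i$, we have $-1/4\le\zeta_ir_i'\le T-1/8$, with equality on the right for $i\in I$. Since $T-1/8\ge3/8$, the vector $r'/(T-1/8)$ lies in the face of $[-1,1]^d$ on which the elements in $I$ equal those of $\zeta$. The third term is therefore a nonnegative combination of columns $f_3(v)$ with $v=\zeta$ on $I$.

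**Step 3: a dual vector.** Define $\lambda=(\lambda',\lambda'')$ by
$$\lambda'_i=\begin{cases}\zeta_i,&i\in I,\\ \zeta_i/2,&i\notin I,\end{cases}\qquad\lambda''=-\frac{\zeta}{2\Lambda}.$$
Then $\|\lambda\|_\infty\le1$, and
$$\lambda^Tf_1(v)=\frac{v^T\lambda'}4,\qquad\lambda^Tf_2(v)=-\frac{8\,\zeta^Tv}d,\qquad\lambda^Tf_3(v)=\frac2d\sum_{i\in I}\zeta_iv_i.$$
These values lie in $[-1,1]$, and they equal $1$ for the columns used in Step 2. For the fourth family,
$$\lambda^Tf_4(v)=\frac1D\Big(\frac12\sum_{i\in I}\zeta_iv_i+\frac{\delta\,\zeta^Tv}{2\Lambda}\Big).$$
If $v\ne\pm\zeta$, then $|\zeta^Tv|\le d-2$, so the absolute value is below $1$. If $v=\pm\zeta$, the value is $\pm(1+\xi)$, where $\xi=\delta/(2\Lambda D)>0$.

**Step 4: completion to a tight frame.** Let $m=2d+1$. Replace each column $f$ by the two unit vectors
$$\big(2f,\ \pm\sqrt{1-4\|f\|_2^2}\big)\in\mathbb R^m.$$
This gives $q\le8\cdot3^d$ columns. Let $\Sigma$ be the sum of their outer products. We add unit vectors with at most two nonzero elements, in the spirit of [16].

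1. For each $i<j$, add $q$ copies of $e_i\cos\varphi+e_j\sin\varphi$, where $q\cos\varphi\sin\varphi=-\Sigma_{ij}$. Such an angle exists because $|\Sigma_{ij}|\le q/2$. The sum of outer products is now diagonal.

2. For each $i<m$, add the two vectors $e_i\cos\varphi\pm e_m\sin\varphi$, with $\varphi$ chosen to make the $i$-th diagonal element an integer. The last diagonal element is then also an integer, because the trace equals the number of columns. That number is at most $2qm^2$, which is at most $4^d$ for large $d$.

3. Given any integer $N\ge4^d$, add copies of the $e_i$ until every diagonal element equals $N$.

The result is a tight frame with $mN$ columns.

**Step 5: every solution is large.** Write the noise in $\mathbb R^m$ as $g=(x,y,g_0)$. Assume (12) and $|g_0|\le\sqrt d$. For large $d$, this event has probability at least $0.95$.

Let $\tilde\lambda=(\lambda/2,0)$. Its inner product with each added column has absolute value at most $\sqrt2/2$. By Step 3, $|\tilde\lambda^TX_j|\le1$ for all columns outside the set $\mathcal J$ of four columns obtained from $f_4(\pm\zeta)$. On $\mathcal J$, the absolute value is $1+\xi$.

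We convert (13) into a nonnegative fit $w^\circ$ of $g$. Halve every coefficient and split it equally between the two copies of its column, with one exception. The coefficient $D/16$ of $f_4(\zeta)$ is split unequally, so as to produce the last element $g_0$. This is possible for large $d$, because $D/16\ge d/64$ and $\|f_4(\zeta)\|_2\to0$. Step 3 gives
$$\tilde\lambda^Tg=\|w^\circ\|_1+\xi D/16.$$
On the other hand, every BP solution $w$ satisfies
$$\tilde\lambda^Tg\le\|w\|_1+\xi\sum_{j\in\mathcal J}|w[j]|\le\|w^\circ\|_1+\xi\sum_{j\in\mathcal J}|w[j]|.$$
Hence $\sum_{j\in\mathcal J}|w[j]|\ge d/64$, and so $\|w\|_2\ge d/128$.

**Step 6: direct sums.** Let $d$ be the largest multiple of $8$ with $2d+1\le n$ and $4^d\le N$. If $N_0$ is large enough, Steps 1–5 apply and $d\ge c\min\{n,\ln N\}$.

Place $\lfloor n/m\rfloor\ge n/(6d)$ copies of the frame on disjoint blocks of coordinates. On each remaining coordinate, place $N$ copies of its basis vector. This is an $n\times Nn$ tight frame, and BP separates over the blocks.

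By Markov's inequality, with probability at least $0.9$ the event of Step 5 holds in at least half of the blocks. Then $\|w\|_2^2\ge cnd$. Multiplying by $\sigma^2/n$ proves the theorem. ∎

## Appendix E. Proof of Theorem 6 (weakly correlated Gaussian features)

We use a version of the classical fact that Gaussian polytopes contain a large ball [17]. The constant matters here, so we include a proof.

**Lemma 11.** *Let $n\to\infty$ and $p\ge n^4$. Let $G_1,\dots,G_N$ be i.i.d. $N(0,I_n/n)$, where $p/2\le N\le p$. With probability tending to one, their convex hull contains the centered ball of radius $t=\sqrt{1.45\ln p/n}$.*

*Proof.* For a unit vector $v$, the half-space $\{x:v^Tx\ge t\}$ has probability at least $\alpha=p^{-0.73}$ when $p$ is large. Half-spaces have VC dimension $V=n+1$.

The $\varepsilon$-net theorem [18] states the following for $N\ge\max\{V,8/\alpha\}$. The probability that some set in the class with measure at least $\alpha$ contains no sample point is at most
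$$2(2eN/V)^V\,2^{-\alpha N/2}.$$
This tends to zero, because $\alpha N\ge p^{0.27}/2$ and $n\le p^{0.25}$. On the complementary event, the support function of the convex hull is at least $t$ in every direction. ∎

**Step 1: the design.** Let $G_1,\dots,G_p$ be i.i.d. $N(0,I_n/n)$. Put $\mu=1/(5s)$ and $W=\sum_{i\le s}G_i$. Define
$$H_i=G_i\quad(i\le s),\qquad H_j=G_j+\mu W\quad(j>s),$$
and let $\rho_j=\|H_j\|_2$ and $X_j=H_j/\rho_j$ for all $j$.

The rows of $\sqrt n\,[H_1\ \cdots\ H_p]$ are i.i.d. centered Gaussian vectors. Their off-diagonal covariances are $0$, $\mu$ or $\mu/5$. Their variances are $1$ for $i\le s$ and $\rho^2:=1+\mu/5$ for $j>s$. Note that $\rho\le1.02$.

All statements below hold with probability tending to one. By Bernstein's inequality and a union bound, every $H_i^TH_j$ is within $C\sqrt{\ln p/n}$ of its mean. Hence, uniformly, $\rho_i=1+o(1)$ for $i\le s$ and $\rho_j=\rho+o(1)$ for $j>s$. If $c_0$ is small enough, we also get $sM\le0.21$.

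By Lemma 11, for every unit vector $y$ there are probability vectors $\pi,\pi'$ with
$$ty=\sum_{j>s}\pi_jG_j,\qquad -ty=\sum_{j>s}\pi_j'G_j.$$
Since $\sum_j(\pi_j-\pi_j')=0$, we have $y=\frac1{2t}\sum_{j>s}(\pi_j-\pi'_j)\rho_jX_j$. This fit has $\ell_1$-norm at most $(\rho+o(1))/t\le\sqrt{n/\ln p}$. Part (a) follows.

**Step 2: a lower bound on $\|w_1\|_1$.** Write $w=w^{\rm BP}$ and $B=\|\epsilon\|_2\sqrt{n/(2\ln p)}$. Let $e$ be the projection of $\epsilon$ onto the orthogonal complement of $G_1,\dots,G_s$. Since $s=o(n)$, we have $\|e\|_2=(1-o(1))\|\epsilon\|_2$.

The vector $e$ is independent of $(G_j)_{j>s}$. The Gaussian tail bound and a union bound give
$$\max_{j>s}|e^TG_j|\le\|e\|_2\sqrt{2\ln p/n}.$$
Taking the inner product of $Xw=\epsilon$ with $e$ yields $\|e\|_2^2=\sum_{j>s}w[j]\,e^TG_j/\rho_j$. Therefore
$$\|w_1\|_1\ge(\rho-o(1))B.\tag{14}$$

**Step 3: a competitor that shrinks the signal.** By Lemma 11, we can write $\epsilon=\sum_{j>s}a_jG_j$ with $a_j\ge0$ and
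$$A:=\sum_{j>s}a_j=\|\epsilon\|_2/t\le1.175B.$$
Then $\epsilon=\sum_{j>s}a_jH_j-\mu AW=Xw^\circ$, where
$$w^\circ[j]=\rho_ja_j\quad(j>s),\qquad w^\circ[i]=-\mu A\rho_i\quad(i\le s).$$
For $i\le s$ we have $|w^\circ[i]|\le B\le\sigma\sqrt n\le\beta[i]$. Hence
$$\|\beta+w^\circ\|_1-\|\beta\|_1=\big(\rho-\tfrac15+o(1)\big)A.$$
Optimality of BP now gives
$$\|w_1\|_1-\|w_0\|_1\le\|\beta+w\|_1-\|\beta\|_1\le1.175\big(\rho-\tfrac15+o(1)\big)B.$$
Combining this with (14) and $\rho\le1.02$, we obtain
$$\|w_0\|_1\ge(0.235-0.175\rho-o(1))B\ge B/20.$$
Thus $\|w\|_2\ge B/(20\sqrt s)$. Since $20\sqrt2<30$, part (b) follows. ∎

## Appendix F. Proof of Proposition 7 (necessity of the assumptions)

We perturb the regular simplex, which is the usual extremal example for incoherence bounds. Let $V_1,\dots,V_k$ be unit vectors forming a regular simplex centered at the origin in $\operatorname{span}(e_2,\dots,e_k)$. For $0<\delta=O(1/k)$, put
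$$U_i=\sqrt{1-\delta^2}\,V_i+\delta e_1.$$
These unit vectors form a basis of $\mathbb R^k$. Their pairwise inner products are $O(1/k)$, and $\sum_iU_i=k\delta e_1$.

**Part (a).** Take $\delta=3\sqrt{\ln p/n}$, and add $p-k$ independent normalized Gaussian columns in $\mathbb R^n$. The inner product of such a column with an independent unit vector has absolute value at least $\delta$ with probability at most $2e^{-n\delta^2/2}=2p^{-4.5}$.

By a union bound, we may assume that their inner products with one another, with the $U_i$, and with $e_1$ all have absolute value below $\delta$. By Lemma 11 and concentration of the column norms, we may also assume that $R=O(k)$.

Take $\epsilon=e_1$. The vector $e_1/\delta$ has inner product $1$ with each $U_i$, and inner product of absolute value below $1$ with every other column. Hence the unique BP solution puts weight $1/(k\delta)$ on each $U_i$. Its norm is $1/(\sqrt k\,\delta)\ge c\sqrt k$.

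**Part (b).** Take $\delta=1/(k\sqrt n)$, and place the $p-k$ normalized Gaussian columns in the orthogonal complement of $\mathbb R^k$. As above, we may fix them so that $M=O(1/k)$ and every unit vector in that complement has fitting cost $O(k)$.

The coefficients $b\in\mathbb R^k$ of the $U_i$ are uniquely determined by the first $k$ elements of $\epsilon$. Their mean is
$$\bar b=\frac{e_1^T\epsilon}{k\delta}\sim N(0,\sigma^2).$$
Moreover, $\|\sum_ib_iV_i\|_2^2=\frac k{k-1}\|b-\bar b\mathbf 1\|_2^2$, so $\|b-\bar b\mathbf 1\|_2\le2\|\epsilon\|_2$. It follows that
$$F(\epsilon)\le k|\bar b|+Ck\|\epsilon\|_2,\qquad\|w^{\rm BP}\|_2\ge\sqrt k\,|\bar b|.$$
For large $n$, with probability at least $1/2$ we have both $0.1\sigma\le|\bar b|\le3\sigma$ and $\sigma/2\le\|\epsilon\|_2\le2\sigma$. Both claims hold on this event. ∎
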